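# γ-Aggregative Games on Minor-Free Networks

Claude

*Autonomous unpublished manuscript*

In a γ-aggregative game, each player responds to the average action at every distance in a network, discounted at rate γ. We ask whether a discount rate close to 1 is enough to guarantee a good pure strategy equilibrium, however many players there are. Among minor-closed classes of undirected networks, we show that it is enough exactly when the class omits some graph. On $K_h$-minor-free networks of diameter at least $1/(1-\gamma)$, the worst-case regret of the best pure profile is $(1-\gamma)^{\Theta(1/h)}$, with no dependence on the number of players, their degrees, or their number of actions. On trees and planar networks it is $\sqrt{1-\gamma}$ up to one logarithmic factor. On unrestricted networks it stays above a positive constant. The lower bounds use only two actions and affine payoffs.

## 1 Introduction

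Games in which no player has much influence tend to have approximate pure equilibria. This is well understood when everyone responds to a common low-dimensional aggregate [2; 5]. When different players respond to different statistics, the standard argument samples from a mixed equilibrium and takes a union bound over the players [3; 4]. Its guarantee deteriorates as the population grows.

Garg and Jaakkola [1] introduced γ-aggregative games, in which a player aggregates each distance level separately and then discounts the levels geometrically. A player looks about $H\approx 1/(1-\gamma)$ steps away. With averaging on each level, nobody has influence above $1/H$ on her, even if she has a single neighbor. Hoeffding's inequality and a union bound then give a pure profile with regret $O(\sqrt{\ln n/H})$ for $n$ players.

In this work, we ask whether a long horizon suffices by itself, so that the dependence on $n$ can be removed. We know of no earlier treatment of this question, and the usual tools do not settle it even for trees. A player can lie in the small distance levels of arbitrarily many others. This defeats a direct use of the local lemma. It also defeats rounding by the recently proved Komlós bound [6], since the columns of the influence matrix have unbounded norm. Discrepancy bounds for sparse graphs [7] grow with the radius, and so do not control levels with few vertices.

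We prove that excluding a minor removes the dependence on $n$, and that the size of the excluded minor determines the *exponent* of the rate up to a constant factor. The upper bound rests on a new counting lemma: although a vertex may be seen by many players, it belongs to few distinct runs of small levels. This connects pure equilibria to metric invariants developed for clustering and furthest neighbor search [8; 9]. For the lower bound, we build a network of bounded treewidth that decodes the actions of a group of players from their aggregates and makes one of them deviate.

## 2 Setting

Let $G=(V,E)$ be a finite connected undirected graph with $n\ge2$ vertices and distance $d$. Write $S_r(v)$ and $B_r(v)$ for the sphere and the ball of radius $r$ around $v$. Player $v$ has a finite action set $A_v\subset[0,1]$. For $a\in\mathbb R^V$, let $\mathrm{av}_S(a)$ be the average of $a$ over $S$, with $\mathrm{av}_\emptyset=0$. Given $\gamma\in(0,1)$, define
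$$H=\sum_{r=1}^{\operatorname{diam}G}\gamma^{r-1},\qquad w_r=\frac{\gamma^{r-1}}H,\qquad g(a,v)=\sum_{r=1}^{\operatorname{diam}G}w_r\,\mathrm{av}_{S_r(v)}(a).$$
This is the γ-aggregator of [1] at full width, with averaging on each level. We call $H$ the *horizon* and set $w_r=0$ beyond the diameter. The weights are non-increasing and sum to 1, so $w_r\le\min\{1/H,1/r\}$.

The payoff of $v$ is $u_v(a_v,g(a,v))$, where $u_v$ is 1-Lipschitz in its second argument. We do not assume convexity. A profile is a *pure strategy ϵ-Nash equilibrium* (ϵ-PSNE) if no unilateral deviation gains more than ϵ. Let $\epsilon(G,\gamma)$ be the least ϵ for which every such game on $G$ has an ϵ-PSNE.

Put $T=1/(1-\gamma)$. If $\operatorname{diam}G\ge T$, then $T/2\le H\le T$. For a class $\mathcal G$, let $\epsilon(\mathcal G,\gamma)$ be the supremum of $\epsilon(G,\gamma)$ over its connected members of diameter at least $T$, or 0 if there are none.

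Section 3 gives the existence result and Section 4 the lower bounds. The main text contains sketches, and the complete proofs are in the Supplementary (Section 5).

## 3 Existence on minor-free networks

**Theorem 1.** Let $h\ge4$ and $H\ge2$. If $G$ is $K_h$-minor-free, then $\epsilon(G,\gamma)\le C_hH^{-1/(2h+3)}$, where $C_h$ depends only on $h$. If $G$ is planar, then $\epsilon(G,\gamma)=O(\ln H/\sqrt H)$.

*Proof. (Sketch.)* We round a fractional equilibrium. Very large spheres are nearly unions of parts of one fixed partition of $V$, so it suffices to balance those parts. Smaller spheres are grouped into the blocks defined below. Each vertex lies in few distinct blocks, so the local lemma balances all parts and blocks at once. □

Let $R=\lceil H^2\rceil$, and fix $\delta\in(0,1)$ and an integer $M\ge2$. A *window* is a set of the form $\{r\le R:(5/4)^j\le r<(5/4)^{j+1}\}$. A radius $r$ is *thin* for $v$ if $1\le|S_r(v)|\le M$. Suppose $s$ and $t$ are the first and last thin radii for $v$ in some window. The corresponding *$M$-block* of $v$ is
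$$\{(r,S_r(v)):\ r\text{ is thin for }v,\ (1+\delta)s<r<t\}.$$
Its *support* is the union of these spheres. Different players may have the same block.

A *δ-comatching* is a family of pairs $(v_i,y_i)$ such that, for some $\rho>0$, we have $d(v_i,y_i)>(1+\delta)\rho$ for all $i$ and $d(v_i,y_j)\le\rho$ for all $i\ne j$. Let $\kappa(\delta)$ be the largest size of a δ-comatching in $G$.

**Lemma 2.** If $G$ is $K_h$-minor-free, every vertex lies in the support of at most $Q(M)$ distinct $M$-blocks, where $Q(M)\ge1$ and
$$\ln Q(M)=O_h\big(\ln\kappa(\delta)+\ln R\cdot\ln(MR)\big).$$

*Proof. (Sketch.)* Thin spheres are small separators. A doubling argument uses them to split the players whose blocks contain a given vertex into few groups of small diameter. Within a group, many distinct blocks would produce a large comatching. □

## 4 Lower bounds

One might expect the excluded minor to affect only the constant in front of $H^{-1/2}$. The next result shows that the exponent must deteriorate.

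**Theorem 3.** There are absolute constants $c,C>0$ with the following properties.

(a) Let $h\ge C$, and let $\mathcal G_h$ be the class of $K_h$-minor-free graphs. Then $\epsilon(\mathcal G_h,\gamma)\ge (c/h)(1-\gamma)^{C/h}$ for all γ sufficiently close to 1. The examples have treewidth at most $h-2$.

(b) For the class $\mathcal G$ of all graphs, $\epsilon(\mathcal G,\gamma)\ge c$ for all γ sufficiently close to 1.

*Proof. (Sketch.)* A group of marked players sits on a path. For each subset of them, some players observe a weighted sum of that subset's actions. Further players simulate a circuit that recovers at least one marked action from these noisy observations. Each marked player wants to contradict the circuit's guess about her. The circuit is organized along a binary tree, which lets us wire it with small treewidth. □

The planar rate in Theorem 1 is optimal up to its logarithm, already on trees.

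**Theorem 4.** For all γ sufficiently close to 1, there is a tree $G$ with $O(T^5)$ vertices and diameter at least $T$ such that $\epsilon(G,\gamma)=\Omega(\sqrt{1-\gamma})$.

*Proof. (Sketch.)* Large sets of passive leaves hide selected spheres. We place them so that two groups of players observe each other through a quadratic residue matrix. One group wants to match and the other to mismatch, as in the Gale–Berlekamp example of [4]. □

The proof of Theorem 4 in [1] asserts an existence bound that would give regret $O(\sqrt{\ln n}/H)$ for these affine games. Our Theorem 4 shows that this bound cannot hold. The argument in [1] applies Talagrand's inequality with an $\ell_1$ Lipschitz constant where a Euclidean one is needed. We do not use that result.

**Corollary 5.** A minor-closed class $\mathcal G$ satisfies $\epsilon(\mathcal G,\gamma)\to0$ as $\gamma\to1$ if and only if it omits some graph.

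Indeed, a minor-closed class that omits a graph excludes some $K_h$, so this follows from Theorems 1 and 3(b).

## Conclusion

On a network that excludes a minor, a long horizon guarantees approximate pure equilibria uniformly in the population size. The horizon needed for regret ϵ is about $\epsilon^{-2}$ on trees and planar networks, and $\epsilon^{-\Theta(h)}$ on $K_h$-minor-free networks. For small ϵ, no horizon suffices for all networks. We have not determined the constant in the exponent $\Theta(h)$, or whether the planar logarithm is necessary. The upper bound uses symmetry of distances, and we make no such claim for digraphs.

## 5 Supplementary (γ-Aggregative Games on Minor-Free Networks)

### 5.1 Existence of ϵ-PSNE

Throughout this subsection $G$ is $K_h$-minor-free, and implicit constants may depend on $h$. We use four known results.

**(F1) Comatchings.** Every δ-comatching is a δ-ladder in the sense of [8]. By [8, Theorem 1.2], $\kappa(\delta)\le(6c(9/\delta+2)^c)^{c+1}$ with $c=O(\delta^{-h})$. Hence $\ln\kappa(\delta)=O(\delta^{-2h-1})$. For planar graphs, $\kappa(\delta)\le(2/\delta)^{O(1)}$ [9].

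**(F2) Packing and covering** [10, Theorem 2]. If a family of balls has at most ν pairwise disjoint members, then some $O(\nu)$ vertices meet all its members.

**(F3) VC-dimension** [11]. The balls of $G$ have VC-dimension at most $h-1$.

**(F4) Weak coloring numbers** [12]. Given an order on $V$, let $W_r(x)$ be the set of vertices $u$ such that $u$ is least on some $x$–$u$ path of length at most $r$. For every $r\ge1$, some order has $|W_r(x)|=O(r^{h-1})$ for all $x$.

The *profile* of $v$ on a nonempty set $Z$ is $(\min\{d(v,z),2R+1\})_{z\in Z}$. We claim that
$$\text{at most }(4R|Z|)^h\text{ profiles occur on }Z.\tag{1}$$
Attach a pendant path of length $2R$ to each $z\in Z$, which creates no $K_h$ minor. The profile of $v$ is determined by the intersection of $B_{2R}(v)$ with the $(2R+1)|Z|$ vertices of these paths. So (1) follows from (F3) and the Sauer–Shelah lemma.

**Proof of Lemma 2.** Fix a vertex $x$ and the radii $s,t$, for which there are at most $R^2$ choices. Let $U$ be the set of players that have a block with these radii and with $x$ in its support. Every $v\in U$ has $d(v,x)\le t-1$ and $|S_s(v)|,|S_t(v)|\le M$. Also $t-s<s/4$.

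*Step 1: $U$ splits into few groups of diameter at most $s$.* Let $P\subseteq U$ have pairwise distances at least $s$. For $k\ge1$, put
$$N(k)=\max_{z\in V}|\{v\in P:d(v,z)\le t-k\}|.$$
Then $N(1)=|P|$, and $N(k)=0$ for $k>t$. Fix $z$ and one vertex $v_0$ counted for $z$, and consider any other counted vertex $v$.

- If $d(v_0,v)\le t$, then $v$ is within $t-s$ of a vertex of $S_s(v_0)$. No vertex is this close to two members of $P$, so there are at most $M$ such $v$.
- If $d(v_0,v)>t$, then a shortest $z$–$v$ path contains some $z'\in S_t(v_0)$. Since $d(v_0,z)\le t-k$, we have $d(z,z')\ge k$, and so $d(v,z')\le t-2k$. There are at most $M\,N(2k)$ such $v$.

Thus $N(k)\le1+M+M\,N(2k)$, which gives $|P|\le\nu:=(2M+1)^{1+\log_2R}$.

Disjoint balls of radius $\lfloor s/2\rfloor$ have centers at distance at least $s$. Applying (F2) to these balls around the members of $U$ splits $U$ into $O(\nu)$ groups, each with pairwise distances at most $s$. Fix one group $U'$.

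*Step 2: the blocks of $U'$ cover few vertices.* Let $Y$ be the union of their supports. For each $y\in Y$, choose $v_y\in U'$ whose block has $y$ in its support. Then $d(v_y,y)>(1+\delta)s$. We claim that for every $v\in U'$,
$$|Y\setminus B_s(v)|\le K:=RM(4RM)^h.\tag{2}$$
For $v'\in U'$ and $y\notin B_s(v)$, we have $v'\in B_s(v)$, and therefore
$$d(v',y)=\min_{z\in S_s(v)}\big(d(v',z)+d(z,y)\big).$$
All the distances $d(v',z)$ here are at most $2R$. So the profile of $v'$ on $S_s(v)$ determines its distance to every vertex outside $B_s(v)$.

Classify each $y\in Y\setminus B_s(v)$ by the profile of $v_y$ on $S_s(v)$ and by $r=d(v_y,y)$. By (1), there are at most $R(4RM)^h$ classes. If $y'$ is in the class of $y$, then $d(v_y,y')=d(v_{y'},y')=r$. The whole class therefore lies in the thin sphere $S_r(v_y)$, which proves (2).

Draw an arc $y\to y'$ when $y'\neq y$ and $d(v_y,y')>s$. Out-degrees are at most $K$, so some set of at least $|Y|/(2K+1)$ vertices spans no arc. Its pairs $(v_y,y)$ form a δ-comatching with $\rho=s$. Hence $|Y|\le(2K+1)\kappa(\delta)$.

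*Step 3: counting.* Let $(r,S)$ be the first pair in the block of some $v\in U'$. Since $r>s$, the ball $B_{r-1}(v)$ contains $U'$. It is therefore the component of $G-S$ that contains $U'$. This ball determines all later spheres of $v$, so $(r,S)$ determines the block. Since $S\subseteq Y$, the set $S$ is determined by $r$ and the profile of $v$ on $Y$.

The group thus has at most $R(4R|Y|)^h$ distinct blocks. Multiplying by the $O(\nu)$ groups and the $R^2$ choices of $s,t$ proves the lemma. □

The next lemma handles very large spheres. It uses weak reachability in the same spirit as [7].

**Lemma 6.** There is a linear order on $V$ in which every sphere of radius at most $R$ is a union of at most $J$ intervals, where $\ln J=O(R^{h-1}\ln R)$.

*Proof.* Take an order from (F4) with $|W_{2R}(x)|\le\omega=O(R^{h-1})$. The *word* of $x$ lists the pairs $(u,d(x,u))$ for $u\in W_R(x)$, in increasing order of $u$. Sort the vertices lexicographically by their words. The vertices with a given prefix then form an interval.

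If $u'\le u$ both belong to $W_R(x)$, then $u'\in W_{2R}(u)$. So at most $(R+2)^\omega$ prefixes end at a given vertex $u$.

Fix $v$, and call a prefix *relevant* if it ends at a vertex of $W_R(v)$. The intervals of the relevant prefixes cut $V$ into at most $J=2\omega(R+2)^\omega+1$ intervals, within each of which all vertices have the same relevant prefixes. These prefixes determine
$$\min_{u\in W_R(v)\cap W_R(x)}\big(d(v,u)+d(u,x)\big).$$
This minimum is at least $d(v,x)$. It equals $d(v,x)$ whenever $d(v,x)\le R$, as one sees by taking the least vertex on a shortest path. Hence, for $r\le R$, membership in $S_r(v)$ is constant on each interval. □

**Proof of Theorem 1.** Best responding to a fixed aggregate value gives regret at most 2, so we may assume that $H$ is large in terms of $h$. We prove that for every $\delta\in[1/H,1)$,
$$\epsilon(G,\gamma)=O\left(\delta+\sqrt{\frac{\ln\kappa(\delta)+\ln^2H}{H}}\right).\tag{3}$$
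By (F1), the theorem follows on taking $\delta=H^{-1/(2h+3)}$ in general and $\delta=1/H$ for planar graphs.

*Reduction to rounding.* By Kakutani's theorem, there is $p\in\prod_v\operatorname{conv}A_v$ such that each $p_v$ is a convex combination of maximizers of $u_v(\cdot,g(p,v))$. Draw the actions $a_v$ independently from these maximizers with means $p_v$, and put $z=a-p$. The regret of $v$ is at most $2|g(z,v)|$.

*Negligible radii.* If $\operatorname{diam}G>R$, then $R\gamma^R\le H$. So the radii beyond $R$ have total weight at most $\gamma^R\le1/H$.

For any threshold $M$, call a thin radius $r\le R$ of $v$ *skipped* if it appears in no $M$-block of $v$. In a window with first thin radius $s$, the skipped radii have weight at most $2/H+\delta sw_s$. Now $sw_s\le2\sum_{s/2<r\le s}w_r$, and each $r$ occurs in these sums for at most five windows. The total skipped weight is therefore at most
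$$10\delta+O(\ln H/H).\tag{4}$$

*Bad events.* Let $m=\lceil H^{2h+4}\rceil$ and $M^*=2mJ\lceil H\rceil$. Cut the order of Lemma 6 into consecutive *chunks* of $m$ vertices, leaving fewer than $m$ over. A sphere of radius at most $R$ with more than $M^*$ vertices is a union of chunks, apart from at most a $1/H$ fraction of its vertices.

By Lemma 2 and (F1), $\ln Q(M^*)=O(H^{2h+1})$. Define $\lambda>0$ by $e^{\lambda^2}=8mR\,Q(m)$, so that $\lambda^2=O(\ln\kappa(\delta)+\ln^2H)$. We introduce two kinds of bad events, and give each a weight ξ.

1. For each distinct set $S$ that is a chunk, or a sphere of size above $m$ in an $M^*$-block, the event is $|\mathrm{av}_S(z)|>1/H$. Its weight is $\xi=e^{-|S|/H^2}$.
2. For each distinct nonempty $m$-block $\mathcal B$, put $\sigma_{\mathcal B}^2=\sum_{(r,S)\in\mathcal B}w_r^2$. The event is $|\sum_{(r,S)\in\mathcal B}w_r\mathrm{av}_S(z)|>\lambda\sigma_{\mathcal B}$. Its weight is $\xi=e^{-\lambda^2}$.

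The spheres of a block are disjoint, so Hoeffding's inequality bounds the probability of each event by $2\xi^2$. The events involving any one vertex have total weight at most
$$(Q(M^*)+1)e^{-m/H^2}+\frac1{8mR}\le\frac1{4mR}.$$
For an event involving $k$ vertices, the product of $1-\xi'$ over the events sharing a vertex with it is thus at least $e^{-k/(2mR)}$. The asymmetric local lemma [13] applies provided $2\xi\le e^{-k/(2mR)}$. This holds for the first kind because $\xi=e^{-k/H^2}$ and $k\ge m$. It holds for the second kind because $k\le mR$. So some outcome avoids every bad event.

*The error.* Fix such an outcome and a player $v$, and split her spheres of radius at most $R$ by size.

- Spheres with more than $M^*$ vertices contribute at most $2/H$ to $|g(z,v)|$.
- Spheres of size in $(m,M^*]$ contribute at most $1/H$ plus the skipped weight (4).
- Spheres of size at most $m$ contribute at most (4) plus $\lambda\sum\sigma_{\mathcal B}$, where the sum is over the $m$-blocks of $v$.

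A window starting at radius $r$ has at most $r$ elements, so its block has $\sigma_{\mathcal B}\le\min\{\sqrt r/H,1/\sqrt r\}$. The windows grow geometrically, so $\sum\sigma_{\mathcal B}=O(H^{-1/2})$. This proves (3). □

### 5.2 Lower bounds for minor-free and general networks

We construct a circuit, embed it in a metric, and then turn the metric into a game.

**The circuit.** Each node carries a value in $[0,1]$. The values 0 and 1 are *definite*. Besides sources and the constants 0 and 1, there are three kinds of gates. Write $\bar z$ for the mean of a gate's one or two inputs.

- An OR gate must have value 0 if $\bar z=0$, and value 1 if $\bar z\ge1/2$.
- An AND gate must have value 1 if $\bar z=1$, and value 0 if $\bar z\le1/2$.
- A NOT gate has one input, and must negate it if it is definite.

In all other cases the value is unconstrained.

Fix $\ell\ge2$. There is one source $(b,\tau)$ for each $b\in\{0,1\}^\ell$ and $\tau\in\{0,1\}$. For $x\in\{0,1\}^\ell$, the *mismatches* of this source are the indices $i$ with $b_i=\tau\ne x_i$. A valuation is *consistent with $x$* if it obeys the gates and constants, each source with no mismatch has value 1, and each source with at least $\ell/10$ mismatches has value 0.

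**Lemma 7.** There is a circuit with distinct output gates $o_1,\dots,o_\ell$ such that:

(i) In every valuation consistent with any $x$, some $o_i$ has value $x_i$.

(ii) Fan-out is at most two. The sources and constants form layer 0, and each wire goes from one layer to the next.

(iii) The nodes are partitioned into modules of size $\ell^{O(1)}$, indexed by the complete binary tree of height ℓ. Each wire stays inside a module or joins a child module to its parent.

*Proof.* We use purification as in [14] and averaging over copies as in [15]. To keep the modules small, we compress the copies at every level of the tree.

Feed one value to both a one-input OR and a one-input AND. At least one result is definite, and both results copy a definite input. Let $K$ be a power of two in $[20\ell,40\ell)$. A binary tree of these steps *purifies* a value into $K$ values, of which at most one is indefinite. If the input is definite, all $K$ values equal it.

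Each tree node μ outputs a flag $f_\mu$ and an $\ell\times K$ array $Z_\mu$. The *score* of an array is the fraction of its entries that equal the bit $x_i$ of their row $i$. Identify the leaves with $\{0,1\}^\ell$. We maintain two properties:

(A) If the leaf $x$ is in the subtree of μ, then $f_\mu=1$.

(B) If $f_\mu\ne0$, then $Z_\mu$ has score at least $4/5-2\,\mathrm{height}(\mu)/K$.

At a leaf $b$, the flag is the AND of its two sources, and row $i$ is the constant $b_i$. Both properties hold.

Let μ have children $\mu'$ and $\mu''$. Purify $f_{\mu'}$ into $s_1,\dots,s_K$, and set
$$f_\mu=f_{\mu''}\vee\bigwedge_ks_k,\qquad Z'(i;j,k)=\big(s_k\wedge Z_{\mu'}(i,j)\big)\vee\big(\neg s_k\wedge Z_{\mu''}(i,j)\big).$$
Property (A) is immediate. Suppose $f_\mu\ne0$. Then $s_k=1$ implies $f_{\mu'}\ne0$, and $s_k=0$ implies $f_{\mu''}\ne0$. So every definite $s_k$ selects a child to which (B) applies. The score of the $\ell\times K^2$ array $Z'$ is thus at least the children's bound minus $1/K$.

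Pass each row of $Z'$ through a polynomial-size sorting network of AND and OR gates, and keep every $K$th output to form $Z_\mu$. By induction over the gates of a monotone circuit, an output equals 1 whenever the Boolean circuit outputs 1 with all indefinite inputs replaced by 0. The dual statement holds for 0. Hence if $e$ entries of row $i$ equal $x_i$, so do the $e$ outputs at one end of the network, and at least $\lfloor e/K\rfloor$ of these are kept. This loses at most another $1/K$ in score, proving (B).

The root has flag 1 and score at least $7/10$. In some row $i$, more than half the entries therefore equal $x_i$. Sort each row once more, and let $o_i$ be output number $K/2$ of row $i$. This gives (i).

Finally, reduce fan-out and equalize depths within each module by inserting one-input OR gates, which copy definite values. The purification trees are already layered with fan-out two, and we leave them intact. A copy of a flag is nonzero only if the flag is nonzero, so (A) and (B) are preserved. This gives (ii) and (iii). □

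Give each source a private *mask node* of value 0, placed in the same module and in layer $-1$. We regard it as the only input of that source. Let Γ be the undirected graph of all wires. Its maximum degree is at most 4.

**The metric.** An *$L$-layout*, for an integer $L\ge2$, is a graph with integer edge lengths in $[1,2L]$. It contains the nodes of Γ, called *terminals*, and a *center* $c$, and it satisfies:

- Terminals adjacent in Γ are at distance exactly $2L$. Other distinct terminals are at distance in $[L,2L-1]$.
- Every terminal is at distance exactly $L$ from $c$, and every vertex is within $2L$ of $c$.

The circuit neighbors of a terminal are thus the terminals *farthest* from it. A 2-layout always exists: join $c$ to every terminal with length 2, and join non-adjacent terminals with length 3.

**Lemma 8.** There is an absolute constant $C_0\ge2$ such that, for all integers $k,q\ge2$ with $q^k\ge\ell^{C_0}$, the graph Γ has a $4kq$-layout of treewidth $O(k)$.

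*Proof.* Let $L=4kq$. Color Γ with 17 colors so that distinct nodes within distance two get different colors. The edges between any two color classes $A$ and $B$ then form a matching.

For each such pair of classes, give every terminal in $A\cup B$ a label $(\lambda,\alpha)$, where λ is a leaf of the binary tree and $\alpha\in\{0,\dots,q-1\}^k$. We want two terminals to share a label exactly when they are matched. For an unmatched terminal, let λ be the leftmost leaf below its module. For a matched pair, use the higher of its two modules. Each leaf is assigned to $\ell^{O(1)}$ terminals, so α can distinguish them as required. We now add two gadgets for the pair $A,B$.

*Detecting $\alpha\ne\alpha'$.* Add $2k$ vertices $\pi_{j,\pm}$. Join $\pi_{j,\pm}$ to each terminal of $A$ with length $L\pm\alpha_j$, and to each terminal of $B$ with length $L\mp\alpha_j$. The shortest connection through this gadget between a terminal of $A$ and one of $B$ has length $2L-\|\alpha-\alpha'\|_\infty$.

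*Detecting $\lambda\ne\lambda'$.* This gadget adapts the two-tree construction and level function of [16], with the shortcuts of a Fenwick tree. For a height $\eta\le\ell<q^k$, let $\sigma(\eta)<kq$ be its digit sum in base $q$. For $\eta\ge1$, let $\eta^\downarrow$ be η minus the largest power of $q$ dividing η. Then $\sigma(\eta^\downarrow)=\sigma(\eta)-1$.

Take two copies $\mu^+,\mu^-$ of each tree node. Within each copy, join every node of height $\eta\ge1$ to its descendants of height $\eta^\downarrow$ by unit edges. For every ordered pair of siblings $\mu,\nu$ of height η, join $\mu^+$ to $\nu^-$ with length $2kq-2\sigma(\eta)$.

Assign level $\sigma(\eta)$ to the plus nodes of height η, and level $2kq-\sigma(\eta)$ to the minus nodes. Each edge length equals the difference between the levels of its ends. So a path from a leaf $\lambda^+$ to a leaf $(\lambda')^-$ has length at least $2kq$. Equality holds exactly when the path climbs to an ancestor, crosses to its sibling, and descends. Every ancestor can be reached by climbing, so such a path exists exactly when $\lambda\ne\lambda'$.

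Join each terminal of $A$ to its $\lambda^+$ with length $L-kq$, and each terminal of $B$ to its $\lambda^-$ with length $L-kq-1$. The shortest connection through this gadget has length $2L-1$ if the leaves differ, and at least $2L$ otherwise.

*Completing the layout.* For each color, add a vertex joined to that class with length $L-1$. Join $c$ to all terminals with length $L$, and to all other vertices with length $2L$. Non-adjacent terminals are now within $2L-1$ of each other.

Every edge at a terminal has length at least $L/2$, and no edge joins two terminals. So distinct terminals are at distance at least $L$. A path of length below $2L$ between terminals avoids $c$ and all other terminals, and hence passes through a single gadget or color vertex. Adjacent terminals have different colors and equal labels, so no such path joins them. This verifies the distances.

*Treewidth.* We index bags by the binary tree. Every bag contains $c$, the color vertices, and all the vertices $\pi_{j,\pm}$. For each of the boundedly many tree gadgets, the bag of a node μ of height η also contains both copies of:

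- μ and its children;
- the leftmost leaves below μ and below its parent;
- every proper ancestor whose height $\eta'$ satisfies $(\eta')^\downarrow\le\eta$.

There is at most one such ancestor for each power of $q$, so the bags have size $O(k)$. The bags containing any given vertex form a subtree, and every edge between non-terminals lies in a bag. All neighbors of a terminal lie in the bag of its module, so each terminal can be added in a new leaf bag. □

**Lemma 9.** Let $\ell=\lfloor T/(10^4L)\rfloor$ exceed a sufficiently large absolute constant. If Γ has an $L$-layout, then some graph $G$ of diameter at least $T$ has $\epsilon(G,\gamma)=\Omega(1/L)$. Its treewidth exceeds that of the layout by at most 2.

*Proof.* Put $D=L\ell\ge2\ell$, $\Lambda=1000D$ and $\Theta=\lceil T\rceil$. Replace each layout edge of length $e$ by a path of length $e\ell$. Adjacent terminals are now at distance $2D$, and other distinct terminals are at distance in $[D,2D-\ell]$.

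A *cluster at distance $r$ from $u$* is a set of leaves attached to the end of a new pendant path of length $r-1$ at $u$. Let $N$ be a large integer. All $o(1)$ terms refer to $N\to\infty$ with everything else fixed. We add four structures.

1. *Marked players.* Join two new vertices $p,p'$ by a path with $2\Theta+\ell$ interior vertices. Its middle vertices $v_1,\dots,v_\ell$, in order from $p$, are *marked*. Join $o_j$ to $p$ and $p'$ by paths of lengths $4D-j$ and $4D-(\ell+1-j)$. Join every other terminal to $p$ and $p'$ by paths of lengths $3D$ and $4D$.
2. *Node clusters.* For each terminal $t$ and $1\le j\le\Lambda$, add a cluster $C(t,j)$ at distance $D+j$ from $t$. Its size is a positive power of $N$. The exponent depends only on $(j,\mathrm{layer}(t))$ and strictly decreases in the lexicographic order of this pair.
3. *Screening clusters.* Add clusters at distances $1,\dots,2D$ from $c$, each $N$ times as large as the largest node cluster.
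4. *Tails.* At the mask node of each source $(b,\tau)$, attach a path of length $\Theta+D+\ell$. For every $i$ with $b_i\ne\tau$, attach $N$ leaves to its vertex at depth $\Theta+D+i-1$.

Deleting $p$ and $p'$ leaves a path and a subdivision of the layout with pendant trees, which proves the treewidth claim.

Distances between terminals are unchanged. Since they are at least $D$, the new paths from terminals to $p$ and $p'$ are shortest paths. Therefore
$$d(o_j,v_i)=\Theta+4D-|i-j|,\qquad d(t,v_i)=\Theta+3D+i\quad\text{for other terminals }t.\tag{5}$$
Every vertex is within $\Theta+5D$ of $c$, so the diameter lies in $[T,3T]$. With $\beta=e^{-4}$, we have $\beta/H\le w_r\le1/H$ for all $r$ up to the diameter.

All actions are in $\{0,1\}$. Marked players and the players in node clusters of gates and sources receive the payoffs specified below. Players in node clusters of the constant 1 have payoff $a_v$. Everyone else has payoff $-a_v$.

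Suppose $a$ is an ϵ-PSNE with $\epsilon=\beta\ell/(100H)<1$. Players with payoff $\pm a_v$ then play their dominant actions. Put $x_i=a_{v_i}$, and give each terminal the value
$$z_t=\sum_{j=1}^\Lambda\gamma^j\,\mathrm{av}_{C(t,j)}(a)\Big/\sum_{j=1}^\Lambda\gamma^j.$$
Constants and mask nodes have their prescribed values.

*What a gate or source observes.* Let $v$ lie in a node cluster of a gate or source $t$, and put $\rho=d(v,t)$. Consider her sphere of radius $\rho+e$.

- For $e\le D$, only her own cluster can contribute. It does so at radius 2, and contributes at most $1/H$.
- For $D<e\le3D$, a screening cluster dominates the sphere, so its average is $o(1)$.
- For $e=3D+j$ with $1\le j\le\Lambda$, the sphere contains $C(t',j)$ for every neighbor $t'$ of $t$ in Γ. Its other clusters are node clusters with second index above $j$. So the clusters of the inputs of $t$, which have equal sizes, dominate.
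- For $e>3D+\Lambda$, only marked players can contribute.

The weights are geometric, so the third range contributes $W_v\bar z+o(1)$. Here $\bar z$ is the mean value of the inputs of $t$, and $W_v=\sum_{j\le\Lambda}w_{\rho+3D+j}\ge18D/H$.

*Gates.* For large $N$, we get $|g(a,v)-W_v\bar z|\le(\ell+2)/H$. Give $v$ the payoff $a_v(g-W_v/4)$ for OR, $a_v(g-3W_v/4)$ for AND, and $a_v(W_v/2-g)$ for NOT. Whenever the gate rule prescribes a value, that action is better by at least $W_v/4-(\ell+2)/H>\epsilon$. All players in the clusters of $t$ then take it, so $z_t$ obeys the rule.

*Sources.* For $t=(b,\tau)$ we have $\bar z=0$. The tails of all other sources end within distance $\Theta+3D$ of $t$. So the sphere around $v$ that contains $v_i$ consists of $v_i$, one unmarked vertex on the $p'$ side of the long path, one vertex of the tail of $t$, and $N$ leaves if $b_i\ne\tau$. Hence
$$\Big|g(a,v)-\tfrac13\sum_{i:\,b_i=\tau}w_{\rho+\Theta+3D+i}\,x_i\Big|\le\frac2H.$$
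Let $g_v^*=\frac\tau3\sum_{i:\,b_i=\tau}w_{\rho+\Theta+3D+i}$. The quantity $(-1)^\tau(g(a,v)-g_v^*)$ is at most $2/H$ when there is no mismatch. It is at least $\beta\ell/(30H)-2/H$ when there are at least $\ell/10$ mismatches. Give $v$ the payoff
$$a_v\Big(\frac{\beta\ell}{60H}-(-1)^\tau(g-g_v^*)\Big).$$
For large ℓ, the prescribed action is better by more than ϵ in both cases. The valuation $z$ is therefore consistent with $x$.

*Marked players.* By (5), $o_i$ is the unique farthest terminal from $v_i$. The screening clusters lie within $\Theta+7D$ of $v_i$, and the leaves on tails lie beyond $2\Theta$. So for $2D<j\le\Lambda$, the sphere $S_{\Theta+5D+j}(v_i)$ is dominated by $C(o_i,j)$. These radii have total weight $W\ge\beta(\Lambda-2D)/H\ge18D/H$.

The only other radii that can contribute are those below ℓ and those in $(\Theta+4D,\Theta+7D]$. Thus $|g(a,v_i)-Wz_{o_i}|\le4D/H$ whenever $z_{o_i}$ is definite. Give $v_i$ the payoff $a_{v_i}(W/2-g)$. A definite value of $z_{o_i}$ then forces $x_i=1-z_{o_i}$.

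Lemma 7 gives an index $i$ with $z_{o_i}=x_i$, a contradiction. So the game has no ϵ-PSNE, and $\epsilon=\Omega(1/L)$. □

**Proof of Theorem 3.** For (b), apply Lemma 9 to the 2-layout.

For (a), fix an integer $k\ge2C_0$, and put $q=\lceil T^{C_0/k}\rceil$ and $L=4kq$. Then $q^k\ge\ell^{C_0}$, and $\ell\to\infty$ as $T\to\infty$. Lemmas 8 and 9 give a graph of treewidth at most $C_1k$, for an absolute constant $C_1$, with $\epsilon(G,\gamma)=\Omega(k^{-1}T^{-C_0/k})$. Take $k=\lfloor(h-2)/C_1\rfloor$, and recall that graphs of treewidth at most $h-2$ have no $K_h$ minor. □

### 5.3 Lower bound for trees

**Proof of Theorem 4.** Choose an odd prime $\ell\in[T,4T]$ and put $N=\ell^2$. Let χ be the indicator of the nonzero squares modulo ℓ.

Start with the path on the integers $-30\ell,\dots,30\ell$, and let $v_i=-2i$ for $1\le i\le\ell$. For $1\le j\le\ell$, add a cluster $Y_j$ of $N$ leaves at distance $2\ell+3j$ from the vertex $10\ell+j$. Then attach $N^2$ leaves to each of the following vertices:

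- every vertex from $3\ell$ to $10\ell$;
- the vertices $1-12\ell-4s$ and $20\ell+2s-1$, for every $2\le s\le2\ell$ with $\chi(s)=0$.

This tree has $O(\ell^5)$ vertices and diameter $60\ell$. So $H=\Theta(\ell)$, and $\gamma^r$ is bounded below by an absolute constant for all relevant $r$.

Actions are binary. Everyone other than the $v_i$ and the members of the $Y_j$ has payoff $-a_v$, and so plays 0 in any ϵ-PSNE with $\epsilon<1$. Write $x_i=a_{v_i}$ and $y_j=\mathrm{av}_{Y_j}(a)$, and define
$$F_{ij}=w_{12\ell+2i+4j}\,\chi(i+j),\qquad P_{ii'}=\frac{\gamma^{2|i-i'|-1}}{2H}.$$
The matrix $P$ is positive semidefinite, being a multiple of the covariance matrix of a stationary autoregressive sequence.

*The aggregates.* We have $d(v_i,Y_j)=12\ell+2i+4j$. The sphere of this radius around $v_i$ consists of $Y_j$ and $O(\ell)$ path vertices, together with $N^2$ leaves if $\chi(i+j)=0$. The sphere around $v_i$ that contains another $v_{i'}$ has exactly two vertices.

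For $v\in Y_j$, the sphere containing $v_i$ has two path vertices, together with $N^2$ leaves if $\chi(i+j)=0$. The other clusters $Y_{j'}$ lie at distances in $[2\ell,6\ell]$ from $10\ell+j$. Each of those spheres is dominated by the leaves attached between $3\ell$ and $10\ell$. Her own cluster contributes at most $1/H$. Hence
$$g(a,v_i)=(Px+Fy)_i+O(1/\ell),\qquad g(a,v)=\tfrac12(F^\top x)_j+O(1/\ell)\quad(v\in Y_j).$$

*Choosing the thresholds.* We use a volume argument in the style of [17]. Up to a row permutation, $(\chi(i+j))$ is circulant. By the quadratic Gauss sum, its eigenvalues in that form have modulus at least $(\sqrt\ell-1)/2$. The matrix $HF$ is obtained from $(\chi(i+j))$ by scaling rows and columns by factors bounded below. Thus $|\det F|\ge(c_1/\sqrt\ell)^\ell$ for an absolute constant $c_1>0$.

For fixed $x$, the set of $p$ with $\|F^\top(x-p)\|_1\le\tau$ has volume $(2\tau)^\ell/(\ell!\,|\det F|)$. For $\tau=c_2\sqrt\ell$ with a small absolute constant $c_2$, this is below $4^{-\ell}$. Taking the union over the $2^\ell$ choices of $x$, we find $p\in[1/4,3/4]^\ell$ such that
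$$\|F^\top(x-p)\|_1>c_2\sqrt\ell\qquad\text{for all }x\in\{0,1\}^\ell.\tag{6}$$
Give $v_i$ the payoff $a_{v_i}\big((Pp+\frac12F\mathbf 1)_i-g\big)$, and give each $v\in Y_j$ the payoff $a_v\big(g-\frac12(F^\top p)_j\big)$.

*Bounding the regret.* If a player with payoff $a_v\phi$ has regret at most ϵ, then $(a_v-\pi)\phi\ge|\phi|/4-\epsilon$ for every $\pi\in[1/4,3/4]$. This is clear if she best responds. Otherwise $|\phi|\le\epsilon$, and the left side is at least $-\frac34|\phi|$.

Put $\xi=x-p$ and $\zeta=y-\frac12\mathbf 1$. Sum this inequality over the $v_i$ with $\pi=p_i$. Separately, average it over each $Y_j$ with $\pi=1/2$ and sum over $j$. With $\epsilon'=\epsilon+O(1/\ell)$, we obtain
$$-\xi^\top P\xi-\xi^\top F\zeta\ge-\ell\epsilon',\qquad \tfrac12\,\xi^\top F\zeta\ge\tfrac18\|F^\top\xi\|_1-\ell\epsilon'.$$
Since $\xi^\top P\xi\ge0$, these give $\|F^\top\xi\|_1\le12\ell\epsilon'$. By (6), $\epsilon=\Omega(\ell^{-1/2})=\Omega(\sqrt{1-\gamma})$. □
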